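\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\perr}{p_\mathrm{err}}
\newcommand{\psuc}{p_\mathrm{suc}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A lower bound on the error probability of quantum channel discrimination that is asymptotically exact for search with a faulty oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ito and Mori bounded the error probability of adaptive quantum channel group discrimination by showing that $n$ queries create a Bures angle of at most $n\theta$ from a reference channel.
We replace this angle by $n\theta+2\arctan\sqrt{n\kappa}$, where the allowed pairs $(\theta,\kappa)$ are described by a single-query semidefinite program.
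Their bound, for unrestricted memory and a reference channel on the query register, is the case $\kappa=0$.
Consider search for one of $\ell=o(N)$ marked elements among $N$, with an oracle that fails to act with fixed probability $q$.
Here the new bound is asymptotically exact: for $s\le1$, the optimal success probability with $sqN/((1-q)\ell)$ queries tends to $4s/(1+s)^2$.
We also find the limit for every fixed noisy marking operation that leaves unmarked elements untouched.
For one marked element and erasure or depolarizing noise of fixed rate $q$, the threshold for vanishing error is $qN/(4(1-q))$ queries.
Finally, for testing the identity against any finite family of channels with Hermitian Kraus operators, the bound gives the query complexity up to a universal constant.
\end{abstract}

\maketitle

\section{Introduction}
In quantum channel discrimination, an unknown member of a known family of channels is queried $n$ times, and one must name it or a group containing it.
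The optimization over adaptive algorithms grows exponentially with $n$, so one looks for bounds that can be computed from a single query.

Ito and Mori~\cite{IM} compared the oracles with a reference channel and proved
\begin{equation}\label{eq:IM}
\perr(n)\ge\cos^2\bigl(\theta_m+(n-m)\theta_{\mathcal A}\bigr)
\end{equation}
whenever the angle is at most $\pi/2$.
Here $\cos^2\theta_m=\perr(m)$, and $\theta_{\mathcal A}$ is a single-query Bures angle.
Their bound extends Zalka's theorem on the exact optimality of Grover's algorithm~\cite{Zalka} to several marked elements.
For two channels, refinements based on the methods of quantum metrology are known~\cite{YF,HMNW,SD}.
Comparing two oracles does not, however, capture the difficulty of searching among many.

For noisy oracles,~\eqref{eq:IM} can be far from the truth.
If Grover's oracle on $N$ elements fails to act with constant probability $q$, then~\eqref{eq:IM} with $m=0$ is void after $O(\sqrt N)$ queries.
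Regev and Schiff~\cite{RS} showed that $\Omega(qN/(1-q))$ queries are needed.
For depolarizing or dephasing noise on the query register, Rosmanis~\cite{Ros} proved that error $\eps$ requires $qN(1-\eps)/49-1$ queries, and gave an algorithm that is optimal up to a logarithmic factor.
Agarwal, Rao and Song~\cite{ARS} recently extended both lower bounds through fractional block sensitivity.
These arguments are tailored to their noise models.
To our knowledge, the optimal leading constants for these search problems have not been determined.

In this paper, we prove one bound that applies to every group discrimination problem and contains~\eqref{eq:IM} for unrestricted memory and a reference channel on the query register (Theorem~\ref{thm:main}).
We then construct algorithms that match it in three settings.
For a fixed noisy marking operation and a vanishing fraction of marked elements, we obtain the whole limiting success curve (Theorem~\ref{thm:mark}).
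This is an asymptotic counterpart of Zalka's theorem for noisy oracles, including the oracle of Regev and Schiff.
For one marked element and erasure or depolarizing noise, we obtain the exact threshold for vanishing error, and the whole curve when $N^{-1/2}\ll q\ll1$ (Theorem~\ref{thm:reg}).
For testing the identity against any finite family of channels with Hermitian Kraus operators, we obtain the query complexity up to a universal constant (Theorem~\ref{thm:test}).
For noiseless Boolean oracles, the last task is that of Aaronson's quantum certificate complexity~\cite{Aar}.
The worst case over all channels far from the identity is treated in~\cite{CWZ}.

Several ingredients come from earlier work.
Contractions on the environment are used in~\cite{YF,HMNW}.
Following an unnormalized branch of the computation is the method of~\cite{RS}, and Massar, Mitchison and Pironio~\cite{MMP} bounded a change of overlap by an absorption probability.
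Sums of a linear and a square-root contribution appear for hybrid and dephased queries in~\cite{RosH,ARS}.
The new step in our lower bound is a triangle inequality through a moving auxiliary point, which combines the two contributions for arbitrary channels and a mixed reference.
Our algorithms are designed through Gram matrices, as in~\cite{BSS}.
They are analyzed by adding a small oracle-dependent vector to the initial state, as in the work of Belovs and Yolcu~\cite{BY}.

Sections~\ref{sec:dist} and~\ref{sec:prob} fix the notation and the problems.
Section~\ref{sec:res} states the theorems, and Section~\ref{sec:app} evaluates the bound for noisy search.
The remaining proofs are in Section~\ref{sec:proof} and the appendices.
Section~\ref{sec:sdp} gives the semidefinite program, and Section~\ref{sec:end} lists what remains open.

\section{The fidelity and the angle between vectors}\label{sec:dist}
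All spaces are finite-dimensional, and identity tensor factors are often omitted.
A contraction is an operator of norm at most one, and $\re X=(X+X^\dagger)/2$.
A Stinespring isometry of a channel from $A$ to $B$ is an isometry $V\colon A\to BE$ such that the channel is $\rho\mapsto\Tr_E(V\rho V^\dagger)$.

The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is jointly concave and does not decrease under channels~\cite{Wat}.
If $\psi$ and $\phi$ purify $\rho$ and $\sigma$, and $W$ is a contraction on the purifying system, then
\begin{equation}\label{eq:uhl}
|\braket{\psi|W|\phi}|\le F(\rho,\sigma).
\end{equation}
This follows from Uhlmann's theorem, since a contraction is a convex combination of unitaries.
For unit vectors, $\angle(x,y)=\arccos\re\braket{x|y}$ is the distance on a real sphere, so it obeys the triangle inequality.

We also use the Schur complement criterion: for $D\succeq0$,
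\begin{equation}\label{eq:schur}
\begin{bmatrix}Y&X\\X^\dagger&D^2\end{bmatrix}\succeq0
\iff X=SD\ \text{ for some $S$ with }SS^\dagger\preceq Y.
\end{equation}

\section{Quantum channel discrimination problems}\label{sec:prob}
\begin{definition}[Group discrimination~\cite{IM}]
An instance consists of finitely many channels $(\Or^\xi)_{\xi\in\Xi}$ from $A$ to $B$, a distribution $(p_\xi)$, and finitely many subsets $C_\eta\subseteq\Xi$.
The index $\xi$ is drawn from $(p_\xi)$.
An algorithm queries $\Or^\xi$, with arbitrary channels between queries and a working system of any finite size.
It succeeds if it outputs $\eta$ with $\xi\in C_\eta$.
We write $\perr(n)$ for the infimum of the error probability with $n$ queries, and put $\psuc(n)=1-\perr(n)$ and $\theta_m=\arccos\sqrt{\perr(m)}$.
\end{definition}

In a \emph{search problem}, $\xi$ is a uniformly random $\ell$-element subset of $\{1,\dots,N\}$, and the algorithm must output an element of $\xi$.
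We put $P_\xi=\sum_{i\in\xi}\kb ii$ and $u=\sqrt{\ell/N}$.
Then $\sum_\xi p_\xi P_\xi=u^2I$ and $\theta_0=\arcsin u$.
We consider two kinds of noise.

\begin{definition}[Noisy marking]\label{def:mark}
Let $M\ne I$ be a contraction on a space $A_0$.
Channels $\Or^\xi$ on $\mathbb C^N\otimes A_0$ are \emph{$M$-marking} if each has a Kraus representation containing the operator $I-P_\xi\otimes(I-M)$.
The other Kraus operators are arbitrary.
With $D=(I-M^\dagger M)^{1/2}$, put
\[
\omega=\max\{\|(I-M)v\|:\|v\|\le1,\ Dv=0\}.
\]
If $\omega=0$, put $c=\max\{\|(I-M)v\|^2:\|Dv\|\le1\}$, which is then finite and positive.
\end{definition}

Grover's oracle has $M=-1$ and $\omega=2$.
The \emph{faulty oracle} of~\cite{RS} applies $I-2P_\xi$ with probability $1-q$ and does nothing with probability $q\in(0,1)$.
It has Kraus operators $I-2(1-q)P_\xi$ and $2\sqrt{q(1-q)}P_\xi$.
Hence $M=2q-1$, $\omega=0$ and $c=(1-q)/q$.
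More generally, an oracle that applies a random unitary to $A_0$ on marked indices is $M$-marking, where $M$ is the mean of the unitary.

\begin{definition}[Noisy query register]\label{def:reg}
Let $A=\mathbb C^N\otimes\mathbb C^2$ and $\tilde P_\xi=P_\xi\otimes\kb--$, so that $U_\xi=I-2\tilde P_\xi$ is the usual bit-flip oracle.
After $U_\xi$ is applied, an error occurs with probability $q\in(0,1)$.
For the \emph{erasure oracle}, the error replaces $A$ by a state $\ket\varnothing$ orthogonal to $A$.
For the \emph{depolarizing oracle}, it replaces $A$ by the maximally mixed state.
For the \emph{heralded dephasing oracle}, it dephases $\mathbb C^N$ in the computational basis and raises a flag visible to the algorithm.
\end{definition}

\section{Main results}\label{sec:res}
\begin{definition}[Admissible pair]\label{def:adm}
Let $\Psi$ be a channel from $A$ to $B$.
A pair $(\theta,\kappa)\in[0,\pi/2]\times[0,\infty)$ is \emph{admissible} for $\Psi$ if there are Stinespring isometries $V,O_\xi\colon A\to BE$ of $\Psi,\Or^\xi$, contractions $W_\xi$ on $E$, contractions $T_\xi$ on $A$, and operators $S_\xi$ on $A$ such that
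\begin{equation}\label{eq:adm}
V^\dagger K_\xi=T_\xi-S_\xi D_\xi,\qquad
\sum_\xi p_\xi\re T_\xi\succeq(\cos\theta)I,\qquad
\sum_\xi p_\xi S_\xi S_\xi^\dagger\preceq\kappa I,
\end{equation}
where $K_\xi=W_\xi O_\xi$ and $D_\xi=(I-K_\xi^\dagger K_\xi)^{1/2}$.
\end{definition}

For comparison, the Bures-angle parameter and the unweighted trace-distance parameter of~\cite{IM} are, for unrestricted memory,
\begin{align*}
\theta_{\mathcal A}&=\arccos\min_{\sigma}\sum_\xi p_\xi\bigl\|\Tr_B(O_\xi\sigma V^\dagger)\bigr\|_1,\\
\theta_\diamond&=\max_{\rho}\sum_\xi\frac{p_\xi}2\bigl\|((\Or^\xi-\Psi)\otimes\mathrm{id}_R)(\rho)\bigr\|_1.
\end{align*}
Here $\sigma$ and $\rho$ are states on $A$ and $AR$, with $\dim R=\dim A$.

\begin{theorem}\label{thm:main}
For any group discrimination problem, any channel $\Psi$, any pair $(\theta,\kappa)$ admissible for $\Psi$, and any $0\le m\le n$,
\begin{equation}\label{eq:main}
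\perr(n)\ge\cos^2\Bigl(\theta_m+(n-m)\theta+2\arctan\sqrt{(n-m)\kappa}\Bigr),
\end{equation}
provided that the angle is at most $\pi/2$.
Moreover, $(\theta_{\mathcal A},0)$ and $(0,\theta_\diamond)$ are always admissible.
\end{theorem}

The pair $(\theta_{\mathcal A},0)$ gives~\eqref{eq:IM}.
The next two theorems show that other pairs give exact constants. Let
\[
\Lambda(s)=\frac{4s}{(1+s)^2}\quad(0\le s\le1),\qquad \Lambda(s)=1\quad(s\ge1).
\]

\begin{theorem}\label{thm:mark}
Fix a contraction $M\ne I$ and $s>0$.
Consider a sequence of search problems with $M$-marking oracles and $u=\sqrt{\ell/N}\to0$.
\begin{enumerate}
\item[(i)] If $\omega>0$ and $n\omega u\to s$, then $\psuc(n)\to\sin^2(\min\{s,\pi/2\})$.
\item[(ii)] If $\omega=0$ and $ncu^2\to s$, then $\psuc(n)\to\Lambda(s)$.
\end{enumerate}
For the faulty oracle, (ii) also holds when $q$ varies along the sequence, provided that $u/q\to0$.
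\end{theorem}

\begin{theorem}\label{thm:reg}
Consider search with the erasure oracle, the depolarizing oracle, or, if $q\le2/3$, the heralded dephasing oracle.
Let $\kappa=4(1-q)\ell/(qN)$. Then
\begin{equation}\label{eq:finite}
\psuc(n)\le\sin^2\bigl(\arcsin u+2\arctan\sqrt{n\kappa}\bigr)
\end{equation}
whenever the angle is at most $\pi/2$.
Suppose further that $\ell=1$, $N\to\infty$ and $n\kappa\to s>0$.
\begin{enumerate}
\item[(i)] If $q$ is fixed, then $\limsup\psuc(n)\le\Lambda(s)<1$ for $s<1$, and $\psuc(n)\to1$ for $s>1$.
\item[(ii)] If $q\to0$ and $q^2N\to\infty$, then $\psuc(n)\to\Lambda(s)$.
\end{enumerate}
\end{theorem}

The last theorem requires neither a search structure nor a limit.
It covers, for example, every finite family of Pauli channels or of mixtures of reflections.

\begin{theorem}\label{thm:test}
Let $(\Or^\xi)$ be a finite family of channels on $A$, each having a Kraus representation by Hermitian operators.
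Let $Q$ be the number of queries needed to decide, with worst-case error at most $1/3$, whether an oracle is the identity channel or belongs to the family.
Let $\kappa_*$ be the infimum of $\kappa$ over all distributions $(p_\xi)$ and all pairs $(0,\kappa)$ admissible for $\Psi=\mathrm{id}$. Then
\[
\frac1{34\kappa_*}\le Q\le\frac{C}{\kappa_*},
\]
where $C$ is a universal constant and $1/0=\infty$.
\end{theorem}

\section{Applications}\label{sec:app}
In this section we derive the upper bounds on $\psuc$ in Theorems~\ref{thm:mark} and~\ref{thm:reg} from Theorem~\ref{thm:main} with $m=0$.
We use the identity $\sin^2(2\arctan\sqrt s)=4s/(1+s)^2$.

\subsection{Application of Theorem~\ref{thm:main}: Search with noisy marking}
The following lemma is proved in Appendix~\ref{apx:ext}.

\begin{lemma}\label{lem:ext}
In Definition~\ref{def:mark}, there is a contraction $T$ on $A_0$ that agrees with $M$ on $\ker D$ and satisfies $\re T\succeq(1-\omega^2/2)I$.
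\end{lemma}

Since $T-M$ vanishes on $\ker D$, we can write $T-M=SD$.
If $\omega=0$, we take $T=I$ and can choose $S$ with $\|S\|^2=c$.

Let $\Psi=\mathrm{id}$ and $V=I\otimes\ket0_E$.
Let $\ket0_E$ also label the distinguished Kraus operator of $\Or^\xi$, and take $W_\xi=\kb00$.
Then $V^\dagger K_\xi=I-P_\xi\otimes(I-M)$ and $D_\xi=P_\xi\otimes D$.
The operators $T_\xi=I-P_\xi\otimes(I-T)$ and $S_\xi=P_\xi\otimes S$ satisfy~\eqref{eq:adm} with
\[
\theta=2\arcsin(\omega u/2),\qquad\kappa=\|S\|^2u^2 .
\]
In case (i) of Theorem~\ref{thm:mark}, $n\theta\to s$ and $n\kappa\to0$.
In case (ii), $\theta=0$ and $n\kappa\to s$.
This gives both upper limits.

In particular, the faulty oracle satisfies~\eqref{eq:finite} with $\kappa=(1-q)\ell/(qN)$.
To compare this with~\eqref{eq:IM}, fix $q$ and let $\ell=1$.
On the uniform superposition, any two faulty oracles give outputs at trace distance $\Theta(N^{-1/2})$.
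For every $\Psi$, all but at most one of these outputs are therefore at distance $\Omega(N^{-1/2})$ from the output of $\Psi$, and so $\theta_{\mathcal A}=\Omega(N^{-1/2})$.
Thus the range of $n$ covered by the bound grows from $O(\sqrt N)$ to $\Theta(N)$.

The progress measure of~\cite{RS,ARS} shows that the mean overlap with the reference computation is at least $1-\sqrt s$.
This already makes $s\ge1$ necessary for vanishing error.
For $0<s<1$, it limits the success probability to $2\sqrt s-s$, which exceeds the true value $\Lambda(s)$.

\subsection{Application of Theorem~\ref{thm:main}: Search with a noisy query register}
Let $\Psi$ be the oracle with no marked element, and let $w=q/(2-q)$.
For the erasure oracle, take
\[
O_\xi\ket y=\sqrt{1-q}\,(U_\xi\ket y)_B\ket\varnothing_E+\sqrt q\,\ket\varnothing_B\ket y_E,
\qquad W_\xi=I-(1-w)\tilde P_\xi,
\]
and define $V$ by replacing $U_\xi$ with $I$. Then
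\[
I-V^\dagger K_\xi=(2-q-qw)\tilde P_\xi=\frac{4(1-q)}{2-q}\tilde P_\xi,\qquad
D_\xi^2=q(1-w^2)\tilde P_\xi=\frac{4q(1-q)}{(2-q)^2}\tilde P_\xi .
\]
So $T_\xi=I$ and $S_\xi=2\sqrt{(1-q)/q}\,\tilde P_\xi$ satisfy~\eqref{eq:adm}, which proves~\eqref{eq:finite}.
The erasure oracle can simulate the depolarizing oracle, so the latter obeys the same bound.

For heralded dephasing, let the environment record the index when an error occurs.
Let $W_\xi$ multiply the records of marked indices by $-w$ and fix all other records.
With $X$ the bit flip on $\mathbb C^2$,
\[
I-V^\dagger K_\xi=P_\xi\otimes\Bigl(I-\frac{2-3q}{2-q}X\Bigr),\qquad D_\xi^2=q(1-w^2)P_\xi .
\]
For $q\le2/3$, the operator in parentheses has norm $4(1-q)/(2-q)$, and we obtain the same $\kappa$.

\section{Proofs of the Theorems}\label{sec:proof}
\subsection{Idea of the proofs}
We compare the reference computation with an unnormalized vector obtained by applying $W_\xi$ to each environment.
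By~\eqref{eq:adm}, a query reduces their overlap in two ways.
The term $T_\xi$ acts like a rotation by at most $\theta$.
The term $S_\xi D_\xi$ can reduce the overlap only if the vector also loses norm.
We store the lost norm in an extra coordinate and measure angles from a point that tilts toward this coordinate as queries are made.

The matching search algorithms make the Cauchy--Schwarz steps of this argument nearly tight.
When $\theta=0$, this requires the same marked amplitude in every query.
The algorithms maintain it by keeping a coherent reserve of the marked state outside the oracle.
They fill the reserve early and spend it late.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:fid}
Let $(\theta,\kappa)$ be admissible, and suppose that $\Theta=k\theta+2\arctan\sqrt{k\kappa}\le\pi/2$.
Let $\rho^\xi$ and $\rho^\Psi$ be the states of an algorithm after $k$ queries to $\Or^\xi$ and to $\Psi$, respectively.
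Then $\sum_\xi p_\xi F(\rho^\xi,\rho^\Psi)\ge\cos\Theta$.
\end{lemma}

\begin{proof}
Purify the algorithm, so that it starts in a pure state and applies isometries between queries.
Each query uses a fresh environment.
Let $\psi_t^0$ and $\phi_t^\xi$ be the vectors after $t$ queries to $V$ and to $K_\xi$, respectively. Put
\[
\psi_t=\bigoplus_\xi\sqrt{p_\xi}\,\psi_t^0,\qquad
\phi_t=\bigoplus_\xi\sqrt{p_\xi}\,\phi_t^\xi,\qquad
f_t=\re\braket{\psi_t|\phi_t},\qquad L_t=1-\|\phi_t\|^2 .
\]
We prove by induction that, for $0\le t\le k$,
\begin{equation}\label{eq:ind}
f_t+\sqrt{t\kappa L_t}\ge\cos t\theta-\sqrt{t\kappa}\sin t\theta .
\end{equation}
Both sides equal one at $t=0$.

Assume~\eqref{eq:ind} for some $t<k$, and let $\psi,\phi$ be the two vectors just before query $t+1$.
The intervening isometry changes neither $f_t$ nor $L_t$.
In this proof, $T,S,D$ denote the direct sums of $T_\xi,S_\xi,D_\xi$.
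Since the reference computation does not depend on $\xi$, condition~\eqref{eq:adm} gives $\re\braket{\psi|T|\psi}\ge\cos\theta$ and $\|S^\dagger\psi\|^2\le\kappa$.
Also $\|D\phi\|^2=L_{t+1}-L_t$. Hence
\[
f_{t+1}=\re\braket{\psi|(T-SD)|\phi}\ge\re\braket{\psi|T|\phi}-\sqrt{\kappa(L_{t+1}-L_t)} .
\]
The Cauchy--Schwarz inequality gives $\sqrt{tL_t}+\sqrt{L_{t+1}-L_t}\le\sqrt{(t+1)L_{t+1}}$, so
\begin{equation}\label{eq:step}
f_{t+1}+\sqrt{(t+1)\kappa L_{t+1}}\ge\re\braket{\psi|T|\phi}+\sqrt{t\kappa L_t}.
\end{equation}

Let $\beta=\arctan\sqrt{t\kappa}$.
Adjoin two coordinates and define the unit vectors
\begin{gather*}
x=(\phi,\sqrt{L_t},0),\qquad y=(\cos\beta\,\psi,\ \sin\beta,\ 0),\\
z=\Bigl(\cos\beta\,T^\dagger\psi,\ \sin\beta,\ \cos\beta\sqrt{1-\|T^\dagger\psi\|^2}\Bigr).
\end{gather*}
Multiplying~\eqref{eq:ind} by $\cos\beta$ shows that $\angle(x,y)\le\beta+t\theta$.
Moreover, $\re\braket{z|y}\ge\cos^2\beta\cos\theta+\sin^2\beta\ge\cos\theta$.
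Therefore $\angle(x,z)\le\beta+(t+1)\theta\le\pi/2$.
Taking cosines and dividing by $\cos\beta$, we get
\[
\re\braket{\psi|T|\phi}+\sqrt{t\kappa L_t}\ge\cos((t+1)\theta)-\sqrt{t\kappa}\sin((t+1)\theta).
\]
The sine is nonnegative, so we may replace $\sqrt{t\kappa}$ on the right by $\sqrt{(t+1)\kappa}$.
Together with~\eqref{eq:step}, this completes the induction.

Now form $x$ and $y$ from $\phi_k$ and $\psi_k$, with $\beta=\arctan\sqrt{k\kappa}$.
We have $\angle(x,y)\le\beta+k\theta$ and $\angle(y,(\psi_k,0,0))=\beta$.
Thus $f_k\ge\cos\Theta$.
The vector $\phi_k^\xi$ is a purification of $\rho^\xi$ with $W_\xi^{\otimes k}$ applied to the environments.
By~\eqref{eq:uhl}, $f_k\le\sum_\xi p_\xi F(\rho^\xi,\rho^\Psi)$.
\end{proof}

We pass to the error probability as in~\cite{IM}.
Take an $n$-query algorithm with error $e$, and replace its first $k=n-m$ queries by $\Psi$.
The result is an $m$-query algorithm, so its error $e'$ is at least $\perr(m)$.
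For each $\xi$, the same channel maps the state after $k$ queries to the bit indicating an error in both algorithms.
Lemma~\ref{lem:fid}, monotonicity and joint concavity give
\[
\sqrt{ee'}+\sqrt{(1-e)(1-e')}\ge\cos\Theta .
\]
Hence $\arccos\sqrt e\le\arccos\sqrt{e'}+\Theta\le\theta_m+\Theta$, which proves~\eqref{eq:main}.

By duality of the trace norm and the minimax theorem,
\[
\cos\theta_{\mathcal A}=\max_{\|W_\xi\|\le1}\ \min_\sigma\ \sum_\xi p_\xi\re\Tr(\sigma V^\dagger W_\xi O_\xi).
\]
Maximizing contractions, together with $T_\xi=V^\dagger K_\xi$ and $S_\xi=0$, show that $(\theta_{\mathcal A},0)$ is admissible.
The pair $(0,\theta_\diamond)$ is treated in Appendix~\ref{apx:tr}.

\subsection{Proof of Theorem~\ref{thm:mark}}
It remains to construct algorithms.
We set one index $i_0$ aside and assume that it is unmarked, which is false with probability $u^2=o(1)$.
From now on $N$ counts the other indices.
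This changes $u$ by a factor $1+o(1)$.

We first use $i_0$ to make queries controllable.
Keep an index register $\mathbb C^N$ and a register $\hat A=A\otimes\mathbb C^2$, and fix a subspace of $\hat A$ identified with $A_0\oplus\mathbb C\ket\bot$.
Controlled on the index $i$, apply a unitary that sends $\ket y\in A_0$ to $\ket{i,y}\ket0$ and $\ket\bot$ to $\ket{i_0,y_0}\ket1$, where $y_0$ is a fixed unit vector.
Query $A$ and undo the unitary.

On $\mathbb C^N\otimes(A_0\oplus\mathbb C\ket\bot)$, the distinguished Kraus operator now acts as $I-P_\xi\otimes(I-M)$, with $M\ket\bot=\ket\bot$.
We call the other Kraus operators $J$ \emph{jumps}.
They satisfy $\sum J^\dagger J=P_\xi\otimes D^2$ on $A$, and they do not act on the index register or the added qubit.
After a jump, the index is therefore marked and $\hat A$ is orthogonal to $\ket\bot$.

\begin{lemma}\label{lem:steer}
Let $v,x\in A_0$ be unit vectors with $(I-M)v=wx$ and $w>0$.
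Put $\lambda=\|Dv\|^2$ and $\bar u=\sqrt{1-u^2}$.
Suppose that real numbers $f_t$, $g_t>0$ and $a_t\ge0$ satisfy $(f_0,g_0)=(\cos\eps,\sin\eps)$ and, for $0\le t<n$,
\begin{equation}\label{eq:steer}
f_{t+1}=f_t-uwa_t,\qquad
f_{t+1}^2+g_{t+1}^2=f_t^2+g_t^2-\lambda a_t^2,\qquad
a_t+u\le\bar ug_t .
\end{equation}
Put $\delta_t=(3a_t+2u)/(\bar ug_{t+1})$.
Then an $n$-query algorithm finds a marked index with probability at least
\[
(uf_n+\bar ug_n)^2+\sum_{t<n}\lambda a_t^2(1-2\delta_t)-\sin\eps .
\]
\end{lemma}

\begin{proof}
Let $\ket e$ and $\ket\xi$ be the uniform superpositions of all indices and of the marked indices.
Write $\ket\xi=u\ket e+\bar u\ket{e_\xi}$ with $\ket{e_\xi}\perp\ket e$, and let $\Pi=\kb ee$.
Then $P_\xi\ket e=u\ket\xi$ and $P_\xi\ket{e_\xi}=\bar u\ket\xi$.
The algorithm starts in $\ket e$.
We analyze it on $f_0\ket e+g_0\ket{e_\xi}$ instead, which changes the success probability by at most the trace distance $\sin\eps$.

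Suppose that the branch without jumps is $f_t\ket e+g_t\ket{e_\xi}$ after $t$ rounds.
By~\eqref{eq:steer} and $|f_t|\le1$, there is a unit vector $y\in A_0\oplus\mathbb C\ket\bot$ whose $A_0$ component is $(a_tv-uf_tx)/(\bar ug_t)$.
Apply the isometry $\Pi\otimes\ket x+(I-\Pi)\otimes\ket y$.
The component of the state in $\operatorname{ran}P_\xi\otimes A_0$ is then $a_t\ket\xi\ket v$.

Now make a query.
The jump branches have total weight $\lambda a_t^2$, and the remaining branch is
\[
f_{t+1}\ket e\ket x+\ket{e_\xi}\bigl(g_t\ket y-\bar uwa_t\ket x\bigr).
\]
By the norm identity in~\eqref{eq:steer}, the vector in parentheses equals $g_{t+1}\ket z$ for a unit vector $z$.
Measure the projector $G=\Pi\otimes\kb xx+(I-\Pi)\otimes\kb zz$.
On outcome $G$, invert the isometry $\Pi\otimes\ket x+(I-\Pi)\otimes\ket z$ and continue.
On the other outcome, measure the index, output it and stop.
None of these operations depends on $\xi$.
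The branch without jumps always continues, and it becomes $f_{t+1}\ket e+g_{t+1}\ket{e_\xi}$.
After $n$ rounds we measure the index, so this branch contributes $(uf_n+\bar ug_n)^2$.

Let $\chi$ be the normalized state after a first jump in the round just described.
Then $P_\xi\chi=\chi$, so $\|\Pi\chi\|\le u$, and $\chi$ has no $\ket\bot$ component.
Since $w\le2$, the $A_0$ component of $z$ has norm at most $(3a_t+u)/(\bar ug_{t+1})$.
It follows that $\|G\chi\|\le\delta_t$.
In this branch, the algorithm stops with a marked index with probability $\|P_\xi(I-G)\chi\|^2\ge1-2\delta_t$.
\end{proof}

We apply the lemma with a fixed $\eps\in(0,1)$, and let $\eps\to0$ after taking the limit.
Since $\psuc(n)$ is nondecreasing in $n$, we may assume $s\le\pi/2$ in (i) and $s\le1$ in (ii).

For (i), choose $v\in\ker D$ with $w=\omega$, so that $\lambda=0$.
Let $h=(1-\eps)u\omega$ and
\[
f_t=\cos(\eps+th),\qquad g_t=\sin(\eps+th),\qquad a_t=\frac{f_t-f_{t+1}}{u\omega}.
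\]
The final angle tends to $\eps+(1-\eps)s<\pi/2$.
Thus eventually $g_t\ge\sin\eps$ and
\[
0\le a_t\le\frac{hg_t+h^2/2}{u\omega}\le(1-\eps)g_t+u .
\]
So~\eqref{eq:steer} holds for small $u$, and $\liminf\psuc(n)\ge\sin^2(\eps+(1-\eps)s)-\sin\eps$.

For (ii), choose $v$ with $w^2/\lambda=c$.
Put $s_n=ncu^2$, $b=2s_n\cos\eps/(1+s_n)$ and $a_t=a=b/(nuw)$.
With $\tau=t/n$, we have $t\lambda a^2=b^2\tau/s_n$.
The two recursions in~\eqref{eq:steer} are then solved by
\[
f_t=\cos\eps-b\tau,\qquad g_t^2=\sin^2\eps+b^2\tau(1-\tau).
\]
Moreover $a\le2cu/w\to0$.
For the faulty oracle $2cu/w=u/q$, so this remains true for varying $q$ under the stated hypothesis.
As $g_t\ge\sin\eps$, the inequality in~\eqref{eq:steer} eventually holds, and $\max_t\delta_t\to0$.
The total jump weight is $n\lambda a^2=b^2/s_n$, which tends to $\Lambda(s)\cos^2\eps$.
Hence $\liminf\psuc(n)\ge\Lambda(s)\cos^2\eps-\sin\eps$, and Theorem~\ref{thm:mark} follows.

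\subsection{Proof of Theorem~\ref{thm:reg}}
Again only the algorithms remain.
Here $\ell=1$, and we identify $\xi$ with the marked index.
We begin with the erasure oracle and a procedure that makes the marked index likely to be erased.

\begin{lemma}\label{lem:sieve}
Suppose that $\xi$ lies in a known set of $N$ indices, and that
\[
N\to\infty,\qquad qn\to\infty,\qquad \frac{qn}N\to r<1,\qquad\frac{(2-q)^2n}{qN}\to z\in(0,\infty).
\]
Let $d\in(0,1)$ satisfy $0<1-\sqrt{zd}\le\sqrt{(1-r)(1-d)}$.
For every $\eps>0$, there is an $n$-query procedure that lists at most one index per erased query and lists $\xi$ with probability at least $d-\eps-o(1)$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small enough that $\cos\eps>\sqrt{zd}$.
Put $a=\sqrt{d/(qn)}$, so that $a\to0$.
The procedure keeps the set $\mathcal J$ of unlisted indices, of size $\nu$, and two numbers $0\le\gamma\le\sigma$.
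The triple $(\nu,\sigma,\gamma)$ will depend only on which queries were erased.
Given this erasure pattern, $\xi\in\mathcal J$ with probability $\sigma$, and in that case the memory is proportional to
\[
\phi_\xi=\sqrt\gamma\ket0+\sqrt{\sigma-\gamma}\ket\xi .
\]
Here $\ket0$ is orthogonal to all indices.
Initially $(\nu,\sigma,\gamma)=(N,1,\cos^2\eps)$.
The actual initial state is $\ket0$, which costs at most $\sin\eps\le\eps$ in probability.

In each round, choose $x,y\ge0$ with
\[
(\nu-2)x^2+2ax=\gamma,\qquad(\nu-1)(x^2+y^2)+a^2=\sigma .
\]
The vectors
\[
\chi_\xi=a\ket\xi\ket0+\sum_{i\in\mathcal J\setminus\{\xi\}}\ket i\bigl(x\ket0+y\ket\xi\bigr),\qquad\xi\in\mathcal J,
\]
have the same Gram matrix as the $\phi_\xi$.
Hence one isometry maps every $\phi_\xi$ to $\chi_\xi$.
Apply it, copy the first register into the query register in the computational basis, and query with target $\ket-$.

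If there is no erasure, undo the copy.
The query has replaced $a$ by $-a$ in $\chi_\xi$, so the pairwise inner products are now $\gamma-4ax$.
A second isometry restores the form $\phi_\xi$, with parameters $(\nu,\sigma,\gamma-4ax)$.

If there is an erasure, measure the first register and move the outcome from $\mathcal J$ to the list.
The outcome $\xi$ has weight $a^2$.
Every other outcome leaves a state proportional to $x\ket0+y\ket\xi$.
The new parameters are $(\nu-1,\sigma-a^2,(\nu-1)x^2)$.

The isometries are extended arbitrarily to channels, since the state is irrelevant once $\xi$ is listed.
The procedure aborts if $y$ does not exist or the new $\gamma$ is negative.
We show that this is unlikely.
Put $\Gamma=(\nu-1)\gamma$ and $X=(\nu-1)x$, so that
\begin{equation}\label{eq:Gam}
\Gamma=\frac{\nu-2}{\nu-1}X^2+2aX .
\end{equation}
A round decreases $\Gamma$ by $4aX$ without an erasure, and by $2aX$ with one.
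By~\eqref{eq:Gam}, $y$ exists whenever
\begin{equation}\label{eq:feas}
\Gamma\le(\nu-2)(\sigma-a^2).
\end{equation}

Erasures occur independently with probability $q$, whatever the state.
By Kolmogorov's inequality, with probability $1-o(1)$ the number of erasures in the first $t$ rounds is within $(qn)^{2/3}$ of $qt$ for all $t\le n$.
Fix such a pattern, and write $\tau=t/n$.
Until an abort, we have uniformly
\[
\nu/N=1-r\tau+o(1),\qquad\sigma=1-d\tau+o(1).
\]
As long as $\sqrt{\Gamma/N}\ge(\cos\eps-\sqrt{zd})/2$, equation~\eqref{eq:Gam} gives $X=(1+o(1))\sqrt\Gamma$ uniformly.
A round then decreases $\sqrt\Gamma$ by $(2+o(1))a$ without an erasure, and by $(1+o(1))a$ with one.
Since $(2-q)na/\sqrt N\to\sqrt{zd}$, summation gives
\begin{equation}\label{eq:traj}
\sqrt{\Gamma/N}=\cos\eps-\tau\sqrt{zd}+o(1).
\end{equation}
On the other hand,
\[
0<\cos\eps-\tau\sqrt{zd}<\sqrt{(1-r\tau)(1-d\tau)}\qquad(0\le\tau\le1).
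\]
Indeed, this holds at both endpoints, and the right side is concave.
Both gaps are bounded away from zero.
By induction on $t$, for large $N$ the lower bound on $\Gamma$,~\eqref{eq:feas} and~\eqref{eq:traj} hold in every round.
So there is no abort, and at the end $1-\sigma=d+o(1)$.
\end{proof}

For (ii), by monotonicity and continuity it suffices to treat $s<1$.
Apply Lemma~\ref{lem:sieve} with $\lfloor(1-3q)n\rfloor$ queries, $r=0$, $z=s$ and $d=\Lambda(s)$.
Its hypotheses hold because $qn\sim sq^2N/4\to\infty$ and
\[
1-\sqrt{zd}=\frac{1-s}{1+s}=\sqrt{1-d}.
\]
With probability $1-o(1)$, the list has at most $2qn$ entries.
We query each entry once classically, which misses a listed $\xi$ with probability $q=o(1)$.
Letting $\eps\to0$ proves (ii) for the erasure oracle.

For (i), put $r_*=q^2/(2-q)^2<1$.
Take $0<\eps<1-r_*$ and $z=d=1-\eps$, so that $r=(1-\eps)r_*$.
Then $1-\sqrt{zd}=\eps\le\sqrt{(1-r)(1-d)}$.
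Thus at most $qN/(2-q)^2$ queries reduce $N$ candidates to $\lfloor r_*N\rfloor$, and lose $\xi$ with probability at most $2\eps+o(1)$.
Here we pad or truncate the list to the stated size.

Repeat this reduction $k$ times, and then query each remaining candidate $k$ times classically.
The error is at most $2k\eps+q^k+o(1)$.
The number of queries is at most
\[
\frac{qN}{(2-q)^2(1-r_*)}+kr_*^kN=\Bigl(\frac q{4(1-q)}+kr_*^k\Bigr)N .
\]
Taking first $k$ large and then $\eps$ small proves (i) for the erasure oracle.

The heralded dephasing oracle simulates the erasure oracle by discarding flagged outputs, so it is covered too.

For the depolarizing oracle, note that a copy of the index is kept during every query above.
We measure whether the returned index equals the copy, and declare an erasure if it does not.
This does not disturb an error-free query.
An error escapes detection with probability $1/N$, whatever the state.
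In (ii), the probability of any escape is at most $qn/N\to0$.

In (i), divide the indices into $b$ nearly equal blocks and run the algorithm on each block.
The query bound is linear in the number of candidates, so the total is unchanged.
Output an index that a classical query reports as marked.
An escape matters only in the block containing $\xi$ or during a classical query.
These events have probability $O(1/b)+kr_*^k$, which is small for large constants $b$ and $k$.
This proves Theorem~\ref{thm:reg}.

\subsection{Proof of Theorem~\ref{thm:test}}
A test with error at most $1/3$ forces $F(\rho^\xi,\rho^{\mathrm{id}})\le2\sqrt2/3$ for every $\xi$.
By Lemma~\ref{lem:fid}, $2\arctan\sqrt{Q\kappa}\ge\arccos(2\sqrt2/3)$ for every admissible pair $(0,\kappa)$.
This means $Q\kappa\ge(3-2\sqrt2)^2>1/34$, which is the lower bound.

For the upper bound, assume $\kappa_*>0$.
The choice $W_\xi=0$, $T_\xi=S_\xi=I$ shows that $\kappa_*\le1$.
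Let $n=\lceil C_0/\kappa_*\rceil$ for a large universal constant $C_0$.
Put $\alpha=\pi/(2n)$ and $\eps=\alpha/\kappa_*$, so that $\alpha\le\eps\le\pi/(2C_0)<1$.
We build a test in the style of interaction-free measurement~\cite{Kwiat}.

Fix a unit vector $\ket0\in A$.
Let $J_j$ be Hermitian Kraus operators of $\Or^\xi$, and put
\[
e_j=\braket{0|J_j|0}\in\mathbb R,\qquad
\mu_\xi=\Bigl(\sum_je_j^2\Bigr)^{1/2},\qquad
M_\xi=\frac1{\mu_\xi}\sum_je_jJ_j,
\]
with $M_\xi=0$ if $\mu_\xi=0$.
Then $M_\xi$ is Hermitian, belongs to a Kraus representation of $\Or^\xi$, and satisfies $\braket{0|M_\xi|0}=\mu_\xi$. Let
\[
M'_\xi=(1-\alpha)M_\xi,\qquad Z_\xi=(I-M'_\xi)(I+M'_\xi)^{-1},
\]
so that $0\preceq Z_\xi\preceq(2/\alpha)I$.

With $V=I\otimes\ket0_E$, a contraction $W_\xi$ of rank at most one gives $K_\xi=M'_\xi\otimes\ket0_E$.
Then $I-V^\dagger K_\xi=Z_\xi^{1/2}D_\xi$.
Hence $\|\sum_\xi p_\xi Z_\xi\|\ge\kappa_*$ for every distribution.
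By the minimax theorem and purification, one unit vector $\psi\in AR$ satisfies $\braket{\psi|Z_\xi|\psi}\ge\kappa_*$ for all $\xi$.

The test has two parts, and neither ever rejects the identity.
In the first, we send $\ket0$ through the oracle $20n$ times, and reject unless $\ket0$ is found each time.
The acceptance probability is $\mu_\xi^{40n}$, which is below $1/3$ if $n(1-\mu_\xi)>1/20$.

The second part works on $\mathbb C\ket\bot\oplus AR$.
The state $\ket\bot$ is encoded by a raised flag and $\ket0$ in $A$.
After each query, we reject if the flag is raised and $A$ is orthogonal to $\ket0$.
The non-rejecting operation has $\mu_\xi\oplus M_\xi$ among its Kraus operators.
Define a unitary $U$ by
\[
U\ket\bot=\cos\alpha\ket\bot+\sin\alpha\ket\psi,\qquad
U\ket\psi=-\sin\alpha\ket\bot+\cos\alpha\ket\psi,
\]
and $U=-I$ on the complement of these two vectors.
Start in $\ket\bot$, repeat a query followed by $U$ for $n$ rounds, and reject if $\ket\bot$ is found at the end.
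For the identity channel, the final state is $\ket\psi$.

Fix $\xi$ with $n(1-\mu_\xi)\le1/20$, and drop the subscript.
Write $Z\psi=g\psi+\zeta$ with $\zeta\perp\psi$ and $g\ge\kappa_*$. Put
\[
h=\frac{\sin\alpha}{1+g-(1-g)\cos\alpha}\le\frac\alpha g,\qquad v=h(I+Z)\psi .
\]
Then $M'v=h(I-Z)\psi$ and $\|v\|^2\le2h^2(1+2g/\alpha)\le6\eps$.
By the choice of $h$,
\[
U(1\oplus M')(\ket\bot+v)-(\ket\bot+v)=\bigl(\cos\alpha-1-h(1-g)\sin\alpha\bigr)\ket\bot .
\]
The right side has norm at most $2\alpha\eps$, since $|1-g|/g\le1/\kappa_*$.
Therefore the contraction $G=U(\mu\oplus M)$ moves $\ket\bot+v$ by at most $2\alpha\eps+\alpha\|v\|+1-\mu$.
Telescoping gives
\[
\|G^n\ket\bot-\ket\bot\|\le\pi\eps+\Bigl(2+\frac\pi2\Bigr)\sqrt{6\eps}+\frac1{20}\le\frac1{10}
\]
for large enough $C_0$.
This branch alone is rejected with probability at least $(9/10)^2>2/3$.
Thus $Q\le21n$, which proves Theorem~\ref{thm:test}.

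\section{Optimization by semidefinite programming}\label{sec:sdp}
Fix $\Psi$, the Stinespring isometries and $\theta$.
The operator $K_\xi=W_\xi O_\xi$ is linear in $W_\xi$.
By~\eqref{eq:schur} and one further Schur complement, the least $\kappa$ satisfying~\eqref{eq:adm} is the value of
\begin{align*}
\min_{\kappa,\,W_\xi,\,T_\xi,\,Y_\xi}\colon\quad&\kappa\\
\text{subject to}\colon\quad&
\begin{bmatrix}
Y_\xi&T_\xi-V^\dagger K_\xi&0\\
T_\xi^\dagger-K_\xi^\dagger V&I_A&K_\xi^\dagger\\
0&K_\xi&I_{BE}
\end{bmatrix}\succeq0,\quad\|W_\xi\|\le1,\quad\|T_\xi\|\le1\quad(\xi\in\Xi),\\
&\sum_\xi p_\xi\re T_\xi\succeq(\cos\theta)I_A,\qquad\sum_\xi p_\xi Y_\xi\preceq\kappa I_A .
\end{align*}
This semidefinite program has size polynomial in $|\Xi|$ and the dimensions, and it does not depend on $n$.
For fixed $\Psi$ and $m$, optimizing~\eqref{eq:main} then requires only a search over $\theta$.

\section{Concluding remarks}\label{sec:end}
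Adding one parameter to the Bures-angle bound gives exact leading constants for the search problems of Theorems~\ref{thm:mark} and~\ref{thm:reg}.
It also gives the correct order for the testing problems of Theorem~\ref{thm:test}.
We do not claim that it dominates the weighted trace-distance bounds of~\cite{IM} or the two-channel bounds of~\cite{HMNW,SD}.

Several cases remain open.
For the faulty oracle, we have not determined the limiting curve when $q$ is of order $\sqrt{\ell/N}$.
For a noisy query register, our algorithms assume one marked element, and at fixed $q$ they determine the threshold but not the curve below it.
For unheralded dephasing with $q\le2/3$, the bound~\eqref{eq:finite} holds by discarding the flag, but we do not know whether its constant is attained.

\appendix
\section{Proof of Lemma~\ref{lem:ext}}\label{apx:ext}
We use Krein's extension theorem~\cite{Krein}.
It states that a bounded linear map $H$ from a subspace of a Hilbert space into the whole space, with $\braket{x|Hx}$ real on that subspace, has a Hermitian extension of the same norm.

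If $\omega=2$, take $T=M$.
Suppose that $\omega<2$.
For $v\in\ker D$ we have $\|Mv\|=\|v\|$, and so
\[
\|(I+M)v\|^2=4\|v\|^2-\|(I-M)v\|^2\ge(4-\omega^2)\|v\|^2 .
\]
Thus $H(I+M)v=i(I-M)v$ defines a map on $(I+M)\ker D$ of norm at most $b=\omega/\sqrt{4-\omega^2}$.
Its quadratic form is $i(\braket{Mv|v}-\braket{v|Mv})$, which is real.
Extend $H$ to a Hermitian operator of norm at most $b$, and let $T=(I+iH)(I-iH)^{-1}$.
For $v\in\ker D$,
\[
(I-iH)(I+M)v=2v,\qquad(I+iH)(I+M)v=2Mv,
\]
so $Tv=Mv$.
Finally, $T$ is unitary and $\re T\succeq\frac{1-b^2}{1+b^2}I=(1-\omega^2/2)I$.

\section{Admissibility of $(0,\theta_\diamond)$}\label{apx:tr}
The dual semidefinite program for $\theta_\diamond$~\cite[Sec.~VII and Appendix~D]{IM} provides completely positive maps $\mathcal Y_\xi,\mathcal Z_\xi$ with
\[
\Or^\xi+\mathcal Z_\xi=\Psi+\mathcal Y_\xi,\qquad
\frac12\sum_\xi p_\xi\bigl(\mathcal Y_\xi^*(I)+\mathcal Z_\xi^*(I)\bigr)\preceq\theta_\diamond I .
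\]
Trace preservation of $\Or^\xi$ and $\Psi$ gives $\mathcal Y_\xi^*(I)=\mathcal Z_\xi^*(I)$.

Fix $\xi$, and let $G\colon A\to BE'$ be a Stinespring operator of $\mathcal Z_\xi$.
Consider the column operators $G_1=(O_\xi;G)$ and $G_2=(O_\xi;0)$ from $A$ to $B\otimes(E\oplus E')$.
Two Stinespring operators of the same map differ by a partial isometry on the environment.
Applying this to $\Or^\xi+\mathcal Z_\xi=\Psi+\mathcal Y_\xi$, we get a contraction $X\colon E\oplus E'\to E$ with $XG_1=V$.
Let $W_\xi$ be the restriction of $X$ to $E$, so that $XG_2=K_\xi$. Then
\[
0\preceq\bigl[G_i^\dagger(I-X^\dagger X)G_j\bigr]_{i,j=1}^2
=\begin{bmatrix}\mathcal Z_\xi^*(I)&I-V^\dagger K_\xi\\I-K_\xi^\dagger V&D_\xi^2\end{bmatrix}.
\]
By~\eqref{eq:schur}, $I-V^\dagger K_\xi=S_\xi D_\xi$ with $S_\xi S_\xi^\dagger\preceq\mathcal Z_\xi^*(I)$.
So~\eqref{eq:adm} holds with $T_\xi=I$, $\theta=0$ and $\kappa=\theta_\diamond$.

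\end{document}
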